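# SHARP LARGE DEVIATIONS FOR THE UNIFORM ERROR IN NONPARAMETRIC ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The probability that the uniform error of a kernel density estimator exceeds a fixed level is known on the logarithmic scale (Louani), and an exact equivalent is known for the error at one point (Joutard). We obtain the exact equivalent for the uniform error, in every dimension $d$. The density has bounded continuous second derivatives, and the bandwidth satisfies $h=O(n^{-\epsilon})$ and $nh^d/\log n\to\infty$. The kernel is nonnegative, bounded and non-lattice, has exponential tails, and satisfies an $L^2$ regularity condition which allows jumps and cusps. The result comes from a general Bahadur–Rao theorem for suprema of bounded non-lattice empirical processes, proved under entropy and oscillation conditions. We also treat the Nadaraya–Watson estimator, for bounded responses, Lipschitz kernels and a rate with one nondegenerate interior minimum.

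**Key words:** kernel density estimator, Nadaraya–Watson estimator, uniform error, Bahadur–Rao theorem, empirical process, Pickands constant.

## 1 Introduction

Let $\xi_1,\dots,\xi_n$ be bounded, non-lattice, independent and identically distributed (i.i.d.) variables, and let $y$ lie strictly between their mean and their essential supremum. Cramér's theorem gives the exponential rate $\Lambda^*(y)$ of the upper tail of their mean. Bahadur and Ranga Rao [1] found the tail itself:
$$\mathbb P(\xi_1+\dots+\xi_n>ny)\sim\frac{\exp(-n\Lambda^*(y))}{\tau\sigma\sqrt{2\pi n}}.\tag{1}$$
Here $\tau$ is the parameter of the exponential change of probability which moves the mean to $y$, and $\sigma^2$ is the variance after this change.

Now let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. For a kernel $K$ and a bandwidth $h=h_n$, put
$$\hat f_n(x)=\frac1{nh^d}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big).$$
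Louani [12] found the exponential rates of the pointwise and uniform errors of $\hat f_n$. See also Gao [9], and Louani [13] for regression. Joutard [10] proved the analogue of (1) at a fixed point, for $d=1$ and $nh^2\to c$, and named tests as a motivation. The size of a goodness-of-fit test based on the uniform distance, or the error probability of a band of fixed width, is however
$$\mathbb P(\|\hat f_n-f\|_\infty>\alpha).\tag{2}$$
To our knowledge, only the logarithmic behaviour of (2) is known (see [14] for its use in confidence bands). The limit law of Bickel and Rosenblatt [2] and the Gaussian approximations of [8] control absolute errors, so they do not give an equivalent of (2).

We determine this equivalent in Theorem 3.1, under assumptions (B.1)–(B.4) below. For example, if $K$ is a Lipschitz kernel and $f$ has a single global maximum, which is nondegenerate, then
$$\mathbb P(\|\hat f_n-f\|_\infty>\alpha)\sim \frac{C_{f,K,\alpha}}{h^d}\,\sup_x\mathbb P(\hat f_n(x)-f(x)>\alpha),$$
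with an explicit constant. For $d=1$ and a non-lattice, piecewise Lipschitz kernel with jumps, the ratio has order $\sqrt{n/h}$ instead of $1/h$.

The main step is Theorem 2.1, which does not concern kernels. It extends (1) from one sum to the supremum of a bounded non-lattice empirical process, under entropy and oscillation conditions. The probability of a union of large deviation events is shown to be equivalent to $\mathbb E\sup_tp_tL_t$. Here $p_t$ is the approximation (1) for the event of index $t$, and $L_t$ is the likelihood ratio of its change of probability.

The closest earlier work concerns scan statistics. Loader [11] and Chan [4] studied moving windows in homogeneous Poisson fields, and Chan and Loh [6] studied template matching scores with continuous or discontinuous kernels. Rabinowitz and Siegmund [16] derived an approximation for smoothed Poisson fields, whose form agrees with our result for Lipschitz kernels. Chan and Lai [5] treated moderate deviations of asymptotically Gaussian fields.

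The formula of Theorem 2.1 is the one suggested by the likelihood ratio method of Siegmund and Yakir [18], [20]. That method requires, for each model, a local limit theorem conditional on a local field. Our theorem needs neither such a result nor the existence of a limiting field. We show instead that the characteristic function of the tilted supremum approximately satisfies the same two equations as that of a single sum. The proof borrows the smooth maximum used in [7] and [8], and Tikhomirov's [19] idea of a differential equation for the characteristic function. The constants are evaluated by the block method of Pickands [15].

Section 2 contains the general theorem. Section 3 deals with the density estimator and Section 4 with regression. Throughout, $c$ and $C$ are positive constants which may change from line to line, and $n$ is large.

## 2 Sharp Large Deviations for suprema of empirical processes

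### 2.1 Notations and assumptions

All objects in this section may depend on $n$. Let $X,X_1,\dots,X_n$ be i.i.d., and let $T$ be a Borel subset of a Euclidean space. Let $\ell_t(x)$ be jointly measurable, with $\mathbb Ee^{\ell_t(X)}=1$ for all $t\in T$. We often write $\ell_t$ for $\ell_t(X)$. Probability spaces are completed, so that the suprema below are measurable. Set
$$L_t=\exp\sum_{j=1}^n\ell_t(X_j),\qquad d\mathbb P_t=L_t\,d\mathbb P,\qquad \kappa_t=\mathbb E_t\ell_t(X_1),\qquad V_t=n\,\mathrm{Var}_t\,\ell_t(X_1),$$
$$A_t=\Big\{\sum_{j=1}^n\ell_t(X_j)>n\kappa_t\Big\},\qquad p_t=\frac{e^{-n\kappa_t}}{\sqrt{2\pi V_t}}.$$
We use the pseudo-distance and the oscillations
$$\delta(t,u)=\big(n\,\mathbb E(\ell_t-\ell_u)^2\big)^{1/2},\qquad \omega_{t,r}=\sup_{u:\,\delta(t,u)\le r}|\ell_u-\ell_t|.$$
We assume that there is a sequence $\lambda=\lambda_n\to\infty$, with $\lambda\le n$, such that the following hold uniformly in $t$.

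**(A.1)** $|\ell_t|\le C$ and $n\mathbb E|\ell_t|\le C\lambda$.

**(A.2)** For each $R>0$ there is $c_R>0$ such that, for $n$ large and $|s|\le R$,
$$|\mathbb Ee^{(1+is)\ell_t}|\le\exp(-c_Rs^2\lambda/n).$$

**(A.3)** For $1/\lambda\le r\le2\log\lambda$, we have $n\mathbb E\omega_{t,r}^2\le Cr^2$ and $n\mathbb E\omega_{t,r}\le C(\lambda r)^{2/3}$.

**(A.4)** $(T,\delta)$ has a $1/\lambda$-net $T_0$ with $\log|T_0|=o(\lambda)$, and every ball of radius $c\sqrt\lambda$ contains at most $\lambda^C$ points of $T_0$.

**Remark 2.1** (i) Let $g_t$ be bounded, with $\mathbb Eg_t<y_t<\operatorname{ess\,sup}g_t$. The event $\{\sum_jg_t(X_j)>ny_t\}$ has the form $A_t$: take $\ell_t=\tau_tg_t-\log\mathbb Ee^{\tau_tg_t}$, with $\tau_t$ as in (1).

(ii) The number $\lambda$ is the effective sample size, and (A.2) is a non-lattice condition. When $\lambda=n$, the second parts of (A.1) and (A.3) follow from the first parts.

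### 2.2 Result and proof

**Theorem 2.1.** *Under* (A.1)–(A.4),
$$\mathbb P\Big(\bigcup_{t\in T}A_t\Big)\sim\mathbb E\sup_{t\in T}\,p_tL_t.\tag{3}$$

**Remark 2.2** Applied to singletons, (3) gives $\mathbb P(A_t)\sim p_t$ uniformly in $t$. The right side of (3) is a weighted version of the maximum likelihood integral of universal coding (see [17]).

**Proof.** For $w:T\to\mathbb C$, consider the submultiplicative norm (with $0/0=0$)
$$\|w\|_*=\sup_t|w_t|+\sqrt\lambda\,\sup_{t,u}\frac{|w_t-w_u|}{\delta(t,u)}.$$
Let $F$ be a $C^2$ function. Subtracting $F'(0)(e^y-1)$ from $F(y)$ does not change $\mathbb EF(\ell_t)$. The new function satisfies $|F(y)-F(y')|\le C(|y|+|y'|)|y-y'|$ on bounded sets. Hence (A.1) and the Cauchy–Schwarz inequality give
$$\|t\mapsto\mathbb EF(\ell_t)-F(0)\|_*\le C\lambda/n,\tag{4}$$
where $C$ depends on $F$ only through bounds on $F'$ and $F''$. In particular $\|n\kappa\|_*+\|V\|_*\le C\lambda$. Letting $s\to0$ in (A.2) gives $V_t\ge c\lambda$.

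*Step 1: a smooth maximum.* Split $T$ into Borel cells $C_t\ni t$, $t\in T_0$, each contained in the ball of centre $t$ and radius $1/\lambda$. Put $\beta=\log^2\lambda$ and $\omega_t=\omega_{t,1/\lambda}$. For $m\le n$ define
$$S_t^m=-n\kappa_t+\sum_{j\le m}\ell_t(X_j),\qquad \bar S_t^m=\sup_{u\in C_t}S_u^m,\qquad U_m=\frac1\beta\log\sum_{t\in T_0}e^{\beta\bar S_t^m}.$$
The event in (3) is $\{Z>0\}$, where $Z=\max_t\bar S_t^n$. Since $n\kappa$ varies by $O(\lambda^{-1/2})$ on a cell,
$$0\le\bar S_t^m-S_t^m\le G_t^m:=1+\sum_{j\le m}\omega_t(X_j).$$
We have $\omega_t\le C$ and $n\mathbb E\omega_t\le C$. So $G^m_t$ has bounded exponential moments of every order under $\mathbb P_t$.

The weights $\gamma_t^m=e^{\beta(\bar S_t^m-U_m)}$ form a probability on $T_0$, and we write $\langle w\rangle_m=\sum_t\gamma_t^mw_t$. Let $\hat t_m$ maximize $\bar S_t^m$, and set
$$B_m=\{t\in T_0:\delta(t,\hat t_m)\le\log\lambda\},\qquad \mathcal N_m=\sum_{\substack{t,u\in T_0\\ \delta(t,u)>\log\lambda}}e^{(\bar S_t^m+\bar S_u^m)/2},\qquad\mathcal M=\mathbb Ee^{U_n}.$$
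Then
$$|B_m|\le\lambda^C,\qquad\sum_{t\notin B_m}e^{\bar S_t^m}\le\mathcal N_m,\qquad e^{U_m}\gamma_t^m\le e^{\bar S_t^m}.\tag{5}$$

**Lemma 2.1.** *Uniformly for $n/3\le m\le n$, we have $\mathbb Ee^{U_m}\le\mathcal M$, and $\mathbb E\mathcal N_m=O(\lambda^{-k}\mathcal M)$ for every $k$. Moreover*
$$\mathbb E\big[e^{U_n}\langle U_n-S^n\rangle_n\big]\le C\beta\mathcal M.\tag{6}$$

**Proof.** Each $e^{S_t^m}$ is a martingale in $m$, and $e^{U_m}$ is an $\ell^\beta$-norm of suprema of these martingales. It is therefore a submartingale, which proves the first claim.

Put $\pi_t=e^{-n\kappa_t}$ and $\bar\pi=\sum_{T_0}\pi_t$. We have
$$\mathbb Ee^{(\ell_t+\ell_u)/2}=1-\tfrac12\mathbb E(e^{\ell_t/2}-e^{\ell_u/2})^2\le1-c\,\delta(t,u)^2/n.$$
Inserting the factor $e^{(\omega_t+\omega_u)/2}$ adds at most $C/n$. Hence
$$\mathbb Ee^{(\bar S^m_t+\bar S^m_u)/2}\le C(\pi_t+\pi_u)e^{-c\delta(t,u)^2}.$$
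By (A.4),
$$\mathbb E\mathcal N_m\le C\bar\pi\big(\lambda^Ce^{-c\log^2\lambda}+|T_0|e^{-c\lambda}\big)=O(\lambda^{-k}\bar\pi).$$
By (5), $\bar\pi\le\mathbb E\sum_te^{\bar S_t^n}\le\lambda^C\mathcal M+\mathbb E\mathcal N_n$. Thus $\bar\pi\le2\lambda^C\mathcal M$, and the second claim follows.

For (6) we drop the index $n$. First,
$$\sum_{t\in B}\gamma_t(U-\bar S_t)=\beta^{-1}\sum_{t\in B}\gamma_t\log(1/\gamma_t)\le\beta^{-1}(1+\log|B|)\le1.$$
Since $ye^{-\beta y}\le e^{-y}$ for $y\ge0$, the same sum outside $B$ is at most $e^{-U}\mathcal N$. Finally,
$$e^U\langle\bar S-S\rangle\le\beta e^U+\sum_te^{S_t+G_t}G_t\mathbf 1_{G_t>\beta}.$$
The last sum has expectation at most $Ce^{-\beta}\bar\pi=o(\mathcal M)$. □

*Step 2: adding one observation.* The next lemma shows that one observation acts on the smooth maximum almost as it acts on a single sum.

**Lemma 2.2.** *Let $z=1+is$ with $s$ in a fixed bounded set, let $j\in\{0,1\}$ and let $n/2<m\le n$. For every deterministic $w$,*
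$$\Big|\mathbb E\big[e^{zU_m}\langle w\,\ell(X_m)^j\rangle_m\big]-\mathbb E\big[e^{zU_{m-1}}\langle w\,\mathbb E(\ell^je^{z\ell})\rangle_{m-1}\big]\Big|\le\frac{C\lambda^{1/4}}n\|w\|_*\mathcal M.$$

**Proof.** We may take $\|w\|_*=1$. Fix $X_1,\dots,X_{m-1}$ and drop the index $m-1$. Put $l_t=\ell_t(X_m)$ and $a_t=\bar S_t^m-\bar S_t$. The number $a_t$ lies between the infimum and the supremum of $\ell_u(X_m)$ over $C_t$, so $|a_t-l_t|\le\omega_t(X_m)$. With $\Delta=\beta^{-1}\log\langle e^{\beta a}\rangle$, we must compare the expectations of
$$F_1=e^{z(U+\Delta)}\langle w\,l^je^{\beta(a-\Delta)}\rangle\qquad\text{and}\qquad F_0=e^{zU}\langle w\,l^je^{zl}\rangle.$$

View $F_0$ and $F_1$ as functions of the bounded vectors $a$ and $l$. Their partial derivatives in $a_t$ and $l_t$ are bounded by $C\beta e^{\bar S_t}$. This follows from the last inequality in (5), applied to $\bar S$ and to $\bar S+a$. For every $t\notin B$, replace both $a_t$ and $l_t$ by $l_{\hat t}$. This changes $F_1-F_0$ by at most
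$$C\beta\sum_{t\notin B}e^{\bar S_t}\big(|l_t|+|l_{\hat t}|+\omega_t(X_m)\big),$$
whose conditional expectation is at most $C\beta\lambda\mathcal N/n$.

After this replacement, all $a_t$ and $l_t$ are within $\omega:=\omega_{\hat t,2\log\lambda}(X_m)$ of $l_{\hat t}$. If $\beta\omega>1$, then $|F_1-F_0|\le Ce^U\le Ce^U\beta^2\omega^2$.

Suppose that $\beta\omega\le1$, and put $b_t=l_t-l_{\hat t}$. Then
$$\Delta=l_{\hat t}+\langle b\rangle+O\big(\langle|a-l|\rangle+\beta\omega^2\big),\qquad e^{\beta(a_t-\Delta)}=1+O(\beta\omega),\qquad\langle e^{\beta(a-\Delta)}\rangle=1.$$
Write $w=w_{\hat t}+(w-w_{\hat t})$. The constant part contributes to each of $F_1$ and $F_0$ the quantity
$$w_{\hat t}\,e^{z(U+l_{\hat t})}\big(l_{\hat t}^j+j\langle b\rangle+z\,l_{\hat t}^j\langle b\rangle\big)+e^U\,O\big(\langle|a-l|\rangle+\beta\omega^2\big).$$
So the terms of first order cancel. The other part contributes to $|F_1-F_0|$ at most
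$$C\beta\omega\,e^U\langle|w-w_{\hat t}|\rangle\le C\beta\omega\big(e^U\lambda^{-1/2}\log\lambda+\mathcal N\big).$$

The weights $\gamma_t$ and the point $\hat t$ do not depend on $X_m$. By (A.3), the total error therefore has conditional expectation at most
$$\frac Cn\Big(e^U\big(\log^6\lambda+\lambda^{1/6}\log^4\lambda\big)+\beta\lambda\mathcal N\Big).$$
Lemma 2.1 completes the proof. □

*Step 3: the characteristic function.* Put
$$\varphi_t(s)=\mathbb Ee^{(1+is)\ell_t},\qquad\chi_t(s)=e^{-isn\kappa_t}\varphi_t(s)^n=\mathbb E_te^{isS_t^n}.$$
Take $s_0>0$ small. For $|v|\le s_0$ we have $|\varphi_t(v)|\ge1/2$, and we may define
$$\psi_t(v)=\log\chi_t(v),\qquad\mu_t(v)=\mathbb E(\ell_te^{(1+iv)\ell_t})/\varphi_t(v).$$
Then $\psi_t'=in(\mu_t-\kappa_t)$ and $\psi_t(0)=\psi_t'(0)=0$. By (4),
$$\|\mu(v)\|_*\le C,\qquad\|\psi''(v)\|_*\le C\lambda,\qquad|\psi_t''(v)+V_t|\le C\lambda|v|.\tag{7}$$
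We decrease $s_0$ so that $\operatorname{Re}\psi_t''\le-c\lambda$ on $[-s_0,s_0]$.

Fix $0<s\le s_0$. For $0\le v\le s$, put $w_t(v)=\chi_t(s)/\chi_t(v)$. We have $\operatorname{Re}\log w_t(v)\le-c\lambda(s^2-v^2)$ and $\|\log w(v)\|_*\le C\lambda(s^2-v^2)$. Hence
$$\|w(v)\|_*\le Ce^{-c\lambda(s^2-v^2)}.$$
Consider $\Phi(v)=\mathbb E[e^{(1+iv)U_n}\langle w(v)\rangle_n]$. Its derivative is
$$\Phi'(v)=i\,\mathbb E\big[e^{(1+iv)U_n}\langle w(v)\,(U_n+n\kappa-n\mu(v))\rangle_n\big].$$
Since $U_n\ge S_t^n$, (6) allows us to replace $U_n$ by $S^n_t$ inside the bracket. The observations are exchangeable, so
$$\Phi'(v)=in\,\mathbb E\big[e^{(1+iv)U_n}\langle w(v)\,(\ell(X_n)-\mu(v))\rangle_n\big]+O(\beta\|w(v)\|_*\mathcal M).$$
Apply Lemma 2.2 to the weight $w$ with $j=1$, and to the weight $w\mu$ with $j=0$. The two main terms cancel, by the definition of $\mu$. Thus $|\Phi'(v)|\le C\lambda^{1/4}\|w(v)\|_*\mathcal M$. Integrating in $v$, and conjugating for negative $s$, we get
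$$\big|\mathbb Ee^{(1+is)U_n}-\mathbb E[e^{U_n}\langle\chi(s)\rangle_n]\big|\le C\lambda^{1/4}\mathcal M\min\Big(|s|,\frac1{\lambda|s|}\Big),\qquad|s|\le s_0.\tag{8}$$

Now let $s_0\le|s|\le R$. By (A.2) and (4), $\|\varphi(s)^k\|_*\le Ce^{-ck\lambda/n}$ for all $k\ge0$. Apply Lemma 2.2 with $j=0$ and $w=\varphi(s)^{n-m}$, and sum over $n/2<m\le n$. The sum telescopes and gives
$$|\mathbb Ee^{(1+is)U_n}|\le Ce^{-c\lambda}\mathcal M+C\lambda^{-3/4}\mathcal M.\tag{9}$$
The right sides of (8) and (9) have integrals $o(\lambda^{-1/2}\mathcal M)$ over their ranges.

*Step 4: inversion.* Define
$$\mathcal M'=\mathbb E[e^{U_n}\langle(2\pi V)^{-1/2}\rangle_n]\asymp\lambda^{-1/2}\mathcal M,\qquad\nu_n(dy)=e^y\,\mathbb P(U_n\in dy)/\mathcal M'.$$
Let $g$ be continuous and integrable, with a compactly supported Fourier transform $\hat g$. By (7), uniformly in $t$,
$$\frac1{2\pi}\int_{-s_0}^{s_0}\hat g(s)\chi_t(s)\,ds=\frac{\hat g(0)+o(1)}{\sqrt{2\pi V_t}},\qquad\int_{-s_0}^{s_0}|\chi_t(s)|\,ds\le\frac C{\sqrt\lambda}.$$
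Fourier inversion, (8) and (9) now give
$$\int g\,d\nu_n\to\int g(y)\,dy,\qquad\sup_{y_0}\Big|\int g(y-y_0)\,\nu_n(dy)\Big|\le C.$$
We conclude as in [3, Chapter 10]. Choose such a function $g>0$, apply the first statement to $g(y)e^{i\theta y}$, and use Lévy's continuity theorem. It follows that $\nu_n$ converges vaguely to Lebesgue measure. By the second statement, its mass on unit intervals is uniformly bounded. So, for every $\epsilon\ge0$,
$$\mathbb P(U_n>\epsilon)=\mathcal M'\int_{(\epsilon,\infty)}e^{-y}\nu_n(dy)\sim e^{-\epsilon}\mathcal M'.$$

By (5), $e^Z\le e^{U_n}\le\lambda^{C/\beta}e^Z+\mathcal N_n$, and $\lambda^{C/\beta}\to1$. For $\epsilon>0$, the event $\{U_n>\epsilon,\ Z\le0\}$ therefore implies $\mathcal N_n>\epsilon/2$, which has probability $o(\mathcal M')$. Hence $\mathbb P(Z>0)\sim\mathcal M'$.

Finally, $V_t/V_{\hat t_n}\to1$ uniformly on the cells indexed by $B_n$. So both $e^{U_n}\langle(2\pi V)^{-1/2}\rangle_n$ and $\sup_tp_tL_t$ equal
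$$(1+o(1))(2\pi V_{\hat t_n})^{-1/2}e^Z+O(\mathcal N_n),$$
with deterministic bounds in $o$ and $O$. Taking expectations gives $\mathcal M'\sim\mathbb E\sup_tp_tL_t$. □

## 3 Sharp Large Deviations for the uniform error of the kernel density estimator

### 3.1 Notations and assumptions

Put $\lambda=nh^d$, $\Delta_tK(z)=K(z+t)-K(z)$ and $\rho(t)=\int(\Delta_tK)^2$. We assume the following.

**(B.1)** $K$ is a Borel probability density with $K(z)\le Ce^{-c|z|}$. There is no $\sigma>0$ such that $K\in\sigma\mathbb Z$ almost everywhere.

**(B.2)** For some $a_0>0$ and all $|t|\le1$,
$$\rho(t)\le C|t|^{a_0},\qquad\int\sup_{|u|\le|t|}(\Delta_uK)^2\le C\rho(t).$$

**(B.3)** $f$ is twice continuously differentiable, with bounded second derivatives.

**(B.4)** $h=O(n^{-\epsilon})$ for some $\epsilon>0$, and $\lambda/\log n\to\infty$.

**Remark 3.1** (i) The function $\sqrt\rho$ is continuous and subadditive. Plancherel's formula gives $\rho(t)\ge c\min(|t|^2,1)$.

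(ii) We call *Lipschitz kernel* a Lipschitz probability density with $K+|\nabla K|\le Ce^{-c|z|}$ almost everywhere. By (i), it satisfies (B.1)–(B.2). The Gaussian, exponential, triangular and Epanechnikov kernels are examples.

(iii) Kernels proportional to $(1-|z|^2)_+^p$ with $0<p<1/2$ also qualify, both integrals in (B.2) being of order $|t|^{1+2p}$. So does the Gaussian kernel truncated to a ball, for which they are of order $|t|$. The uniform kernel is lattice and is excluded, as it is in [10]. Unlike [10], we do not allow unbounded kernels.

(iv) By (B.3), $\sqrt f$ is Lipschitz. Hence $f$ and $\nabla f$ are bounded, and $f$ vanishes at infinity.

Fix $\alpha>0$. Let $M=\max f$, $D=\{f\ge M/2\}$ and
$$I(\theta)=\int(e^{\theta K(z)}-1)\,dz.$$
Define $\tau>0$ by $MI'(\tau)=M+\alpha$. The normalized cumulant function and the Chernoff exponent at $x$ are
$$\Lambda_n(x,\theta)=\frac1{h^d}\log\Big(1+h^d\int(e^{\theta K(z)}-1)f(x-hz)\,dz\Big),\qquad\Gamma_n(x)=\sup_{\theta>0}\{\theta(f(x)+\alpha)-\Lambda_n(x,\theta)\}.$$
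Finally, let $\Pi$ be a Poisson process of constant intensity $\mu$ on $\mathbb R^d$, and set
$$L_t^0=\exp\Big(\tau\sum_{z\in\Pi}K(z+t)-\mu I(\tau)\Big),\qquad\Theta(\mu)=\mathbb E\sup_{t\in[0,1]^d}L_t^0.$$
The function $\Theta$ depends only on $K$ and $\tau$. Its asymptotic behaviour is the subject of Section 3.3.

### 3.2 Main Theorem

**Theorem 3.1.** *Under* (B.1)–(B.4), *for every $\alpha>0$,*
$$\mathbb P(\|\hat f_n-f\|_\infty>\alpha)\sim\frac{\Theta(M\lambda)}{h^d}\int_D\mathbb P(\hat f_n(x)-f(x)>\alpha)\,dx\sim\frac{\Theta(M\lambda)\int_De^{-\lambda\Gamma_n(x)}dx}{h^d\,\tau\sqrt{2\pi\lambda MI''(\tau)}}.\tag{10}$$

**Remark 3.2** Nothing is assumed about the set where $f=M$. The bandwidth $n^{-1/(d+4)}$ is allowed.

**Proof.** We have $\Lambda_n(x,\theta)=f(x)I(\theta)+O(h)$, locally uniformly on $\mathbb R^d\times\mathbb C$. The derivatives of order at most two in $x$, and of any order in $\theta$, converge as well. By the implicit function theorem, the supremum defining $\Gamma_n(x)$ is attained, for $x$ near $D$, at a point $\tau_n(x)$. The functions $\tau_n$ are uniformly Lipschitz on $D$, with values in a compact subset of $(0,\infty)$. Moreover $\Gamma_n=\Gamma+O(h)$ and $\Gamma_n\to\Gamma$ in $C^2$ near $D$, where
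$$\Gamma(x)=\sup_{\theta>0}\{\theta\alpha-f(x)(I(\theta)-\theta)\}.$$
Since $I(\theta)>\theta$, $\Gamma(x)$ is a function of $f(x)$ with a negative derivative. Its minimum is $\Gamma^*=\tau\alpha-M(I(\tau)-\tau)$.

*Step 1: application of Theorem 2.1.* Take $T=D$ and
$$\ell_x(X)=\tau_n(x)K\big((x-X)/h\big)-h^d\Lambda_n(x,\tau_n(x)).$$
Then $A_x=\{\hat f_n(x)-f(x)>\alpha\}$, $n\kappa_x=\lambda\Gamma_n(x)$ and $V_x\sim\lambda\tau_n(x)^2f(x)I''(\tau_n(x))$ uniformly. Assumption (A.1) is clear.

For (A.2), put $\theta=\tau_n(x)$. The quantity
$$\frac{\log|\mathbb Ee^{(1+is)\ell_x}|}{h^ds^2}=\frac{\operatorname{Re}\Lambda_n(x,\theta+is\theta)-\Lambda_n(x,\theta)}{s^2}$$
differs by $o(1)$ from $-f(x)s^{-2}\int(1-\cos(s\theta K))e^{\theta K}$, uniformly for $|s|\le R$. Near $s=0$, this follows from the evenness of the numerator and the convergence of second derivatives. The latter expression is continuous and, by (B.1), negative, also at $s=0$. This proves (A.2).

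Let $x$ and $x+ht$ belong to $D$, and put $z=(x-X)/h$. Then
$$\ell_{x+ht}-\ell_x=\tau_n(x)\Delta_tK(z)+O(h|t|)\big(K(z+t)+h^d\big).\tag{11}$$
We claim that
$$c\sqrt{\lambda\rho(t)}-\lambda^{-1}\le\delta(x,x+ht)\le C\sqrt{\lambda\rho(t)}.\tag{12}$$
Fix a large $t_0$. If $|t|\ge t_0$, then $\ell_{x+ht}$ is small on a fixed ball in $z$ which carries half the mass of $K$, and so $\delta\asymp\sqrt\lambda$. If $|t|\le t_0$, the remainder in (11) contributes $O(h\sqrt{\lambda\rho(t)})$, while
$$\tfrac M4\rho(t)-Ce^{-c/h}\le\int(\Delta_tK)^2f(x-hz)\,dz\le M\rho(t).$$
With (B.4), this proves (12).

If $\delta(x,x+ht)\le r$ with $1/\lambda\le r\le c\sqrt\lambda$, then $\rho(t)\le Cr^2/\lambda$ and $|t|\le Cr/\sqrt\lambda\le1$. Let $\Omega$ be the supremum of $|\Delta_tK|$ over $\{\rho(t)\le Cr^2/\lambda\}$. Applying (B.2) to a point of largest norm in this set, and then Hölder's inequality, we get
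$$\int\Omega^2\le\frac{Cr^2}\lambda,\qquad\int\Omega\le\Big(\int\Omega^2\Big)^{1/3}\Big(\int\Omega^{1/2}\Big)^{2/3}\le C\Big(\frac{r^2}\lambda\Big)^{1/3}.\tag{13}$$
Together with (11), this gives (A.3). For (A.4), take a maximal $h\lambda^{-k}$-separated subset of $D$, with $k$ a large constant. The logarithm of its size is $O(\log n)=o(\lambda)$, and the other requirements follow from (12). Consequently,
$$\mathbb P\Big(\sup_D(\hat f_n-f)>\alpha\Big)\sim\mathbb E\sup_{x\in D}p_xL_x,\qquad\mathbb P(A_x)\sim p_x\ \text{ uniformly on }D.\tag{14}$$
In particular, the first probability is at least $e^{-\lambda(\Gamma^*+o(1))}$.

*Step 2: the other deviations are negligible.* Tile $\mathbb R^d$ by cubes of side $\epsilon'h$. Let $K^+(z)$ and $K^-(z)$ be the supremum and the infimum of $K(z+t)$ over $|t|\le\epsilon'\sqrt d$. Both tend to $K$ in $L^1$ as $\epsilon'\to0$.

For a cube with centre $x$, put
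$$\xi=\sum_jK^+\Big(\frac{x-X_j}h\Big),\qquad u_x=\lambda\int(e^{\tau K^+(z)}-1)f(x-hz)\,dz.$$
Then $\mathbb E(e^{\tau\xi}-1)\le u_xe^{u_x}$, and $\sum_xu_x\le C_{\epsilon'}n$. Given $\eta>0$, take $\epsilon'$ small. By Markov's inequality, the probability that $\hat f_n-f$ exceeds $\alpha$ somewhere in the cube is at most
$$2u_x\exp\big(-\lambda[\tau\alpha-f(x)(I(\tau)-\tau)-\eta]\big).$$
For a cube which meets $D^c$ we have $f(x)\le M/2+o(1)$. As $\log n=o(\lambda)$, the sum over these cubes is at most $e^{-\lambda(\Gamma^*+c)}$ when $\eta$ is small.

The inequality $\hat f_n-f<-\alpha$ can hold only on the $O(h^{-d})$ cubes which meet $\{f\ge\alpha\}$. On each of them, Chernoff's bound with $K^-$ and $-\tau$ gives a probability at most
$$\exp\big(-\lambda[\tau\alpha-M(I(-\tau)+\tau)-\eta]\big).$$
Since $e^{-y}+y<e^y-y$ for $y>0$, we have $I(-\tau)+\tau<I(\tau)-\tau$. So these cubes also contribute at most $e^{-\lambda(\Gamma^*+c)}$. It remains to evaluate the expectation in (14).

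*Step 3: one block.* Let $e_1$ be a unit vector, and let $b$ be the smallest positive number such that $\lambda\rho(be_1)=\log^6\lambda$. Put $Q=[0,b]^d$ and $k_n=\lceil\log\lambda\rceil$. Remark 3.1(i) and (B.2) give
$$b\le\frac{C\log^3\lambda}{\sqrt\lambda},\qquad\lambda\int\sup_{t\in Q}(\Delta_tK)^2\le C\log^6\lambda,\qquad\lambda\rho(t)\ge c\log^4\lambda\ \text{ for }|t|\ge\frac b{k_n}.\tag{15}$$
Set $H=\mathbb E\sup_QL_t^0\ge1$, with intensity $\mu=M\lambda$. We need an elementary maximal inequality.

**Lemma 3.1.** *Let $(z_j)$ be an i.i.d. sample or a Poisson process, with mean measure $\nu$. Let $\xi_t=\sum_jg_t(z_j)-\int g_t\,d\nu$ for $t\in Q$, and let $\eta=\lambda^{-c}$. Suppose that $|g_t|\le\bar g\le C$ and $\int\bar g^2d\nu\le\eta$. Suppose also that $Q$ splits into at most $\lambda^C$ cells, on each of which the oscillation of $g_t$ has $\nu$-integral at most $\eta$. Then $\mathbb E\exp(\pm\sup|\xi_t|)\to1$. If moreover $\bar g\le\eta^{1/4}$, then*
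$$\mathbb E\exp(\eta^{-1/4}\sup|\xi_t|)\le\lambda^{C'}.\tag{16}$$

**Proof.** If $|\theta g|\le1$, the centred sum of $\theta g$ has exponential moment at most $\exp(\theta^2\int g^2d\nu)$. Apply this with $\theta=\pm\eta^{-1/4}$ to the supremum and the infimum of $g_t$ on each cell. Summing over the cells gives (16).

In general, split $g_t$ according to whether $\bar g\le\eta^{1/4}$. For the first part, (16) and Jensen's inequality show that every fixed exponential moment of the supremum tends to 1. The same holds for the second part, because it is dominated by the bounded function $\bar g\mathbf 1_{\bar g>\eta^{1/4}}$, whose integral is at most $\eta^{3/4}$. The Cauchy–Schwarz inequality gives the claim with the plus sign, and Jensen's inequality gives the other. □

**Lemma 3.2.** *For each $c>0$, $\mathbb E\sup_{t\in Q}L_{x+ht}\sim H$ uniformly over the points $x$ such that $f(x)\ge M-\lambda^{-c}$.*

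**Proof.** In this proof, $\eta$ stands for a negative power of $\lambda$, and $\mathcal L$ for a power of $\log\lambda$. We have $h+|\tau_n(x)-\tau|\le\eta$.

The expectation in the statement equals $\mathbb E_x\sup_Qe^W$, where $W(t)=\sum_j(\ell_{x+ht}-\ell_x)(X_j)$. In the same way $H=\mathbb E\sup_Qe^{W^0}$, where $W^0(t)$ is the sum of $\tau\Delta_tK$ over a Poisson process of intensity $q^0=\lambda Me^{\tau K}$. Under $\mathbb P_x$, the points $z_j=(x-X_j)/h$ have a mean measure with density $q\le C\lambda$. On $\mathcal B=\{|z|\le\log^2\lambda\}$ we have $|q-q^0|\le\eta\lambda$.

Put $g_t=\tau\Delta_tK\,\mathbf 1_{\mathcal B}$. By (11) and (15), the functions $\ell_{x+ht}-\ell_x-g_t$ have an envelope $\bar g\le\eta$ with $\int\bar g^2q\le\eta$. The same holds for $\tau\Delta_tK-g_t$ and $q^0$. As in (13), the cell condition of Lemma 3.1 holds for all these families and for $g_t$, with cubes of side $\lambda^{-k}$ and $k$ large.

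We first compare the means. Let $F(y)=e^y-1-y$. Since $e^W$ and $e^{W^0}$ are likelihood ratios,
$$\mathbb E_xW(t)=-n\,\mathbb E_xF\big((\ell_{x+ht}-\ell_x)(X_1)\big),\qquad m(t):=\mathbb EW^0(t)=-\int F(\tau\Delta_tK)\,q^0.$$
As $F'(y)=O(|y|)$, the two means differ by at most $\eta\mathcal L$.

Now consider the variable
$$\Psi=\sup_{t\in Q}\exp\Big(m(t)+\sum_jg_t(z_j)-\mathbb E\sum_jg_t(z_j)\Big)\ge1$$
for several point processes. A union bound over the cells shows that $\Psi$, $\sup e^W$ and $\sup e^{W^0}$ have second moments at most $e^{\mathcal L}$ in each case below. So events of probability at most $\exp(-\lambda^{c'})$ may be ignored. We make three comparisons.

(a) By (16), $\mathbb E_x\sup e^W$ is equivalent to $\mathbb E\Psi$ for the sample $(z_j)$. Likewise, $H$ is equivalent to $\mathbb E\Psi$ for the Poisson process of intensity $q^0\mathbf 1_{\mathcal B}$.

(b) The sample may be replaced by the Poisson process of intensity $q\mathbf 1_{\mathcal B}$. Indeed, put $\bar N=\int_{\mathcal B}q\le\lambda\mathcal L$. Given the number $N$ of points in $\mathcal B$, the two processes have the same law there. The ratio of the binomial to the Poisson probability of the value $N$ is
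$$\mathbb P(\mathrm{Poi}(n-\bar N)=n-N)\,/\,\mathbb P(\mathrm{Poi}(n)=n).$$
By Stirling's formula and (B.4), it tends to 1 uniformly for $|N-\bar N|\le\lambda^{1/2+c'}$, if $c'$ is small. The other values have probability at most $\exp(-\lambda^{c'})$ under both laws.

(c) Each of the two Poisson processes is the union of a process of intensity $\min(q,q^0)\mathbf 1_{\mathcal B}$ and an independent one of intensity at most $\eta\lambda$. The second process multiplies $\Psi$ by a factor between $\exp(-\sup|\xi_t|)$ and $\exp(\sup|\xi_t|)$, where $\xi$ satisfies the assumptions of Lemma 3.1. By independence, it multiplies $\mathbb E\Psi$ by $1+o(1)$. □

*Step 4: summing the blocks.* Let
$$D_n=\{x\in D:\Gamma_n(x)\le\min\nolimits_D\Gamma_n+\lambda^{-1}\log^2\lambda\}.$$
As $\Gamma_n$ is Lipschitz, $\int_Dp_x\,dx\ge c\lambda^{-d}\sup p_x$. On $D\setminus D_n$ we have $p_x\le Ce^{-\log^2\lambda}\sup p_x$. There are at most $h^{-d}\lambda^C$ cells of the net, and $\mathbb E\sup L_x\le C$ on each. So $D\setminus D_n$ contributes a negligible part of $\int_Dp_x\,dx$, and contributes $o(h^{-d}\int_Dp_x\,dx)$ to the expectation in (14).

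On $D_n$ we have $f\ge M-\lambda^{-c}$, so $D_n$ stays away from the boundary of $D$. The function $\Gamma_n-\min_D\Gamma_n$ is nonnegative on $D$ and has a bounded Hessian. Hence $|\nabla\Gamma_n|\le C\lambda^{-1/2}\log\lambda$ on $D_n$. By (15) and (B.4), $p_x$ is therefore constant up to a factor $1+o(1)$ on every cube of side $2hb$ which meets $D_n$.

Cover $D_n$ by the cubes of a grid of mesh $hb$. Lemma 3.2 gives
$$\mathbb E\sup_Dp_xL_x\le(1+o(1))\frac H{(hb)^d}\int_Dp_x\,dx.\tag{17}$$
For the reverse inequality, use cubes of side $hb$ on a grid of mesh $hb(1+1/k_n)$, together with
$$\max_iy_i\ge\sum_iy_i-\sum_{i\ne i'}\sqrt{y_iy_{i'}}\qquad(y_i\ge0).\tag{18}$$
Here $y_i$ is the supremum of $p_xL_x$ on the $i$-th cube. By (12) and (15), distinct cubes are at $\delta$-distance more than $2\log\lambda$. The double sum is thus at most $C\mathcal N_n$, whose expectation is $o(\mathbb E\sup p_xL_x)$ by Section 2. So (17) is an asymptotic equality.

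The same argument applies to the stationary field $L^0$ on $[0,1]^d$, because
$$\mathbb E\sqrt{L_t^0L_u^0}=\exp\Big(-\frac\mu2\int\big(e^{\tau K(z+t)/2}-e^{\tau K(z+u)/2}\big)^2dz\Big)\le e^{-c\mu\rho(t-u)}.\tag{19}$$
Summing over pairs of cells as in Lemma 2.1, we see that the double sum has expectation at most $\lambda^Ce^{-c\log^4\lambda}$. Hence $\Theta(M\lambda)\sim b^{-d}H$.

With (14), and since $V_x\sim\lambda\tau^2MI''(\tau)$ on $D_n$, this proves (10). □

### 3.3 The factor $\Theta$

We distinguish two cases according to the regularity of the kernel. In each we define an exponent $a$ and a process $W$.

**Continuous kernels.** $K$ is Hölder continuous and, for some $a\in(0,2]$,
$$\varepsilon^{-a}\int(\Delta_{\varepsilon u}K)^2e^{\tau K}\to v(u)\qquad(\varepsilon\downarrow0)$$
locally uniformly, with $v(u)>0$ for $u\neq0$. We put $W(u)=\tau\zeta(u)-\tau^2v(u)/2$. Here $\zeta$ is the continuous centred Gaussian field with $\zeta(0)=0$ and $\mathbb E(\zeta(u)-\zeta(u'))^2=v(u-u')$.

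**Kernels with jumps.** Here $d=1$, and $K$ is the sum of a Lipschitz function $K_0$, with $|K_0'|\le Ce^{-c|z|}$, and a nonconstant step function with finitely many jumps $z_i$. At each $z_i$, $K$ equals one of its one-sided limits. We put $a=1$. The process $W$ is the compound Poisson process with jumps $\tau(K(z_i+)-K(z_i-))$ at rates $e^{\tau K(z_i-)}$, plus the drift $\tau\int K_0'e^{\tau K}$.

**Theorem 3.2.** *Let $K$ satisfy* (B.1) *and belong to one of the two cases. Then, as $\mu\to\infty$,*
$$\Theta(\mu)\sim\mathcal H\mu^{d/a},\qquad\mathcal H=\lim_{A\to\infty}A^{-d}\,\mathbb E\sup_{[0,A]^d}e^W\in(0,\infty).$$
*In particular:*

*(i) For a Lipschitz kernel, $a=2$ and $\mathcal H=(\tau^2/2\pi)^{d/2}\sqrt{\det\Sigma}$, where $\Sigma=\int\nabla K\,\nabla K^{\top}e^{\tau K}$.*

*(ii) If $d=1$ and $K$ is Lipschitz on $[-1,1]$, zero elsewhere, with $K(-1)=K(1)>0$, then $a=1$ and $\mathcal H=4\sinh^2(\tau K(1)/2)$.*

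**Remark 3.3** For $d=1$ and $K=c_p(1-z^2)_+^p$ with $0<p<1/2$, rescaling near $\pm1$ gives $a=1+2p$ and
$$v(u)=v_1|u|^a,\qquad v_1=2\cdot4^pc_p^2\int\big((z+1)_+^p-z_+^p\big)^2dz.$$
Thus $\mathcal H=(\tau^2v_1/2)^{1/a}\mathcal H_a$, where $\mathcal H_a$ is the constant of Pickands [15].

**Proof.** In both cases $\rho(t)\asymp|t|^a$ for bounded $t$. Put $\varepsilon=\mu^{-1/a}$ and $W_\mu(u)=\log(L^0_{\varepsilon u}/L^0_0)$.

Let $\Pi$ have any intensity bounded by $C\mu$. We claim that the oscillation of the centred field $W_\mu$ on a unit cube has bounded exponential moments of every order. For a continuous kernel, choose a Hölder exponent $\gamma\le a/2$. The centred increment between $u$ and $u'$, divided by $|u-u'|^\gamma$, is a compensated Poisson sum with bounded jumps and bounded variance. Its exponential moments are therefore bounded, and dyadic chaining gives the claim, as well as tightness. For a kernel with jumps, this argument applies to $K_0$. The oscillation of the step part is at most a constant times a Poisson variable of bounded mean.

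Take now the intensity $\mu e^{\tau K}$. For a continuous kernel, the jumps of $W_\mu$ tend to zero, its mean tends to $-\tau^2v/2$, and the variances of its increments tend to $\tau^2v(u-u')$. Thus $W_\mu\to W$ in law, locally uniformly. For a kernel with jumps, the part due to $K_0$ has variance $O(1/\mu)$ and tends to the drift. The step part is a weighted count of the points in the intervals $(z_i-\varepsilon u,z_i)$, and these counting processes converge in total variation on $[0,A]$. By the moment bound, in both cases
$$\mathbb E\sup_{[0,\varepsilon A]^d}L^0\to H(A):=\mathbb E\sup_{[0,A]^d}e^W\ge1.$$

Consider two unit cubes $E$ and $E'$ in $[0,1/\varepsilon]^d$, with corners $u$ and $u'$. Change the probability by the normalized density $(L^0_{\varepsilon u}L^0_{\varepsilon u'})^{1/2}$. Then $\Pi$ is Poisson with intensity
$$\mu\exp\big(\tau(K(z+\varepsilon u)+K(z+\varepsilon u'))/2\big).$$
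Under the intensity $\mu e^{\tau K(z+\varepsilon u)}$, the increments of $W_\mu$ from $u$ have nonpositive means. By the Cauchy–Schwarz inequality, their means on $E$ under the new intensity are at most $C|u-u'|^{a/2}$. The same holds on $E'$. With (19) and the moment bound, we obtain
$$\mathbb E\Big(\sup_{\varepsilon E}L^0\,\sup_{\varepsilon E'}L^0\Big)^{1/2}\le Ce^{-c|u-u'|^a}.$$

Let $A$ and $G$ be positive integers. Cover $[0,1]^d$ by cubes of side $\varepsilon A$ for an upper bound. For a lower bound, use (18) with such cubes separated by gaps $\varepsilon G$. This gives
$$\frac{H(A)}{(A+G)^d}-Ce^{-cG^a}\le\liminf\varepsilon^d\Theta(\mu)\le\limsup\varepsilon^d\Theta(\mu)\le\frac{H(A)}{A^d}.$$
Let $A\to\infty$, then $G\to\infty$. Both limits in the theorem exist and are equal. Taking $A=G$ large shows that $\mathcal H>0$.

In case (i), $v(u)=u^\top\Sigma u$ and $\Sigma$ is positive definite. If $\phi$ is the standard Gaussian density on $\mathbb R^d$, then
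$$H(A)=\int\sup_{u\in[0,A]^d}\phi(y-\tau\Sigma^{1/2}u)\,dy\sim\phi(0)\,\tau^d\sqrt{\det\Sigma}\,A^d.$$

In case (ii), put $q=e^{\tau K(1)}$. The drift vanishes, and $e^W=q^N$, where $N$ makes steps $+1$ at rate 1 and $-1$ at rate $q$. The change of probability given by $e^W$ exchanges these rates. Denote the new law by $\tilde{\mathbb P}$. Stopping at level $k$ gives $\mathbb P(\max_{[0,A]}N\ge k)=q^{-k}\tilde{\mathbb P}(\max_{[0,A]}N\ge k)$. Hence
$$H(A)=1+(1-q^{-1})\,\tilde{\mathbb E}\max_{[0,A]}N\sim\frac{(q-1)^2}qA.\qquad\square$$

**Corollary 3.1.** *Assume* (B.1)–(B.4). *Suppose that $f$ attains its maximum only at $x_0$, and that the Hessian $f''(x_0)$ is invertible. Then*
$$\frac{\mathbb P(\|\hat f_n-f\|_\infty>\alpha)}{\sup_x\mathbb P(\hat f_n(x)-f(x)>\alpha)}\sim\frac{\Theta(M\lambda)}{h^d\,|\det f''(x_0)|^{1/2}}\Big(\frac{2\pi}{\lambda(I(\tau)-\tau)}\Big)^{d/2}.$$
*For a Lipschitz kernel, this ratio is equivalent to*
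$$\frac1{h^d}\Big(\frac{M\tau^2}{I(\tau)-\tau}\Big)^{d/2}\Big(\frac{\det\Sigma}{|\det f''(x_0)|}\Big)^{1/2}.$$
*If in addition $d=1$ and $nh^2\to c_0\in[0,\infty)$, as in* [10], *then*
$$\mathbb P(\|\hat f_n-f\|_\infty>\alpha)\sim\Big(\frac{\int K'^2e^{\tau K}}{2\pi nh^3\,I''(\tau)(I(\tau)-\tau)|f''(x_0)|}\Big)^{1/2}\exp\Big(-nh\Gamma^*-\frac{c_0}2M^2I(\tau)^2\Big),$$
*where $\Gamma^*=\tau\alpha-M(I(\tau)-\tau)$.*

**Proof.** We have $\Gamma_n\to\Gamma$ in $C^2$ and $\Gamma''(x_0)=-(I(\tau)-\tau)f''(x_0)$. Apply Laplace's method in (10), around the minimizer of $\Gamma_n$. By Step 2 above, points outside $D$ do not affect the supremum in the denominator. This gives the first formula, and Theorem 3.2 gives the second. For $d=1$,
$$\Lambda_n(x,\theta)=f(x)I(\theta)-h\Big(f'(x)\int z(e^{\theta K}-1)\,dz+\frac{f(x)^2I(\theta)^2}2\Big)+O(h^2).$$
Since $f'(x_0)=0$, we get $\min_D\Gamma_n=\Gamma^*+hM^2I(\tau)^2/2+o(h)$. The last formula follows. □

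## 4 Sharp Large Deviations for the maximal deviation of the Nadaraya–Watson estimator

Let $(X_j,Y_j)$ be i.i.d. copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\mathbb R$. Let $r(x)=\mathbb E(Y\mid X=x)$ and
$$\hat r_n(x)=\frac{\sum_jY_jK((x-X_j)/h)}{\sum_jK((x-X_j)/h)}.$$
Points where the denominator vanishes are not counted as exceedances. Fix $\alpha>0$, and let $D$ now be a closed cube. Put $e_x(y)=y-r(x)-\alpha$. We assume the following.

**(C.1)** $Y$ is bounded. The pair $(X,Y)$ has a bounded density $f(x,y)$, twice continuously differentiable in $x$ with bounded derivatives.

**(C.2)** For every $x\in D$, $\int f(x,y)\,dy>0$ and $\mathbb P(Y>r(x)+\alpha\mid X=x)>0$.

As in [13] and [10], define
$$I_x(\theta)=\iint\big(e^{\theta e_x(y)K(z)}-1\big)f(x,y)\,dz\,dy.$$
This function is strictly convex, has a negative derivative at 0, and tends to infinity with $\theta$. So it has a unique minimizer $\tau(x)>0$, and we put $\Gamma(x)=-I_x(\tau(x))$.

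**(C.3)** $\Gamma$ attains its minimum over $D$ only at an interior point $x_0$, and $\Gamma''(x_0)$ is invertible.

Write $\tau=\tau(x_0)$ and
$$J=\tau^2\iint e_{x_0}(y)^2\,\nabla K(z)\nabla K(z)^\top e^{\tau e_{x_0}(y)K(z)}f(x_0,y)\,dz\,dy,$$
$$\Lambda_n(x,\theta)=h^{-d}\log\mathbb E\exp\big(\theta e_x(Y)K((x-X)/h)\big),\qquad\Gamma_n(x)=-\min_\theta\Lambda_n(x,\theta).$$

**Theorem 4.1.** *Let $K$ be a Lipschitz kernel. Under* (B.4) *and* (C.1)–(C.3),
$$\mathbb P\Big(\sup_{x\in D}(\hat r_n(x)-r(x))>\alpha\Big)\sim\frac1{h^d}\Big(\frac{\det J}{\det\Gamma''(x_0)}\Big)^{1/2}\frac{\exp(-\lambda\min_D\Gamma_n)}{\tau\sqrt{2\pi\lambda I_{x_0}''(\tau)}}.$$

**Remark 4.1** Replacing $Y$ by $-Y$ gives the lower tail, under the corresponding assumptions. Assumption (C.3) serves only to evaluate the right side of (3). We do not carry out this evaluation when the minimum lies on the boundary of $D$.

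**Proof.** We follow Section 3 with marked points, and check each ingredient which changes.

By (C.1) and (C.2), $r$ is $C^2$ near $D$, and $\Lambda_n(x,\theta)=I_x(\theta)+O(h)$ with the same convergence of derivatives as before. So the minimizer $\tau_n(x)$ is uniformly Lipschitz, $\Gamma_n=\Gamma+O(h)$, and $\Gamma_n\to\Gamma$ in $C^2$. Take
$$\ell_x=\tau_n(x)e_x(Y)K\big((x-X)/h\big)+h^d\Gamma_n(x).$$
Then $A_x=\{\hat r_n(x)-r(x)>\alpha\}$, $n\kappa_x=\lambda\Gamma_n(x)$ and $V_x\sim\lambda\tau(x)^2I_x''(\tau(x))$.

Assumption (A.1) holds because $Y$ is bounded. In the proof of (A.2), the limiting integral becomes
$$\iint\big(1-\cos(s\theta e_x(y)K(z))\big)e^{\theta e_x(y)K(z)}f(x,y)\,dz\,dy.$$
It is positive for $s\neq0$, because $Y$ has a density. Formula (11) holds with its first term multiplied by $e_x(Y)$. This factor is bounded, and $\int e_x(y)^2f(x',y)\,dy\ge c$ for $x'$ near $x$. Hence (12), (A.3) and (A.4) follow as in Step 1, and Theorem 2.1 applies. Step 2 is not needed.

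For Steps 3 and 4, let $\Pi$ have intensity $\lambda f(x_0,y)\,dz\,dy$, and put
$$L^0_t=\exp\Big(\tau\sum_{(z,y)\in\Pi}e_{x_0}(y)K(z+t)-\lambda I_{x_0}(\tau)\Big).$$
This field is stationary and satisfies the bound in (19) with $\mu=\lambda$. By (C.3), $|x-x_0|\le\lambda^{-c}$ on $D_n$. For such $x$, the function $\tau_n(x)e_x(y)$ is within $\eta$ of $\tau e_{x_0}(y)$, where $\eta$ is a negative power of $\lambda$. The two tilted intensities differ by at most $\eta\lambda$ for $z\in\mathcal B$, and $y$ ranges over a bounded interval. These are the estimates used in Lemma 3.2, whose proof applies with $g_t=\tau e_{x_0}(y)\Delta_tK(z)\mathbf 1_{\mathcal B}(z)$. Step 4 then shows that the probability in the theorem is equivalent to
$$h^{-d}\,\mathbb E\sup_{[0,1]^d}L^0\,\int_Dp_x\,dx.$$

The marks are bounded, so the increment bounds in the proof of Theorem 3.2 are unchanged. The limiting Gaussian field has variance $u^\top Ju$ at $u$ and is linear in $u$ after centring. Therefore $\mathbb E\sup_{[0,1]^d}L^0\sim(\lambda/2\pi)^{d/2}\sqrt{\det J}$. Laplace's method for $\int_Dp_x\,dx$ completes the proof. □
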